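# When Do Early-Exit Networks Overfit Benignly? An Exact Theory of the Fastest Interpolator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early exit is believed to regularize a network as well as to accelerate it. We prove this for networks that fit noisy labels exactly. We study the *fastest interpolator*: the quantized ReLU early-exit network with the least expected inference cost among those with zero training error. The input density is bounded, and the conditional label distribution is arbitrary. **(1) Exact Limits:** The risk and the normalized cost converge almost surely to constants given by a convex program. **(2) Strict Advantage:** The limiting risk is strictly below that of the smallest fixed-depth interpolator, unless the latter is already Bayes-optimal. **(3) Bayes-Optimal Early Exits:** Asymptotically, the network outputs a Bayes label on all but its slowest $5\kappa L^*$ fraction of inputs. Here $L^*$ is the Bayes risk, and $\kappa\le1$ measures how concentrated the noise is. The limiting risk is at most $(1+5\kappa)L^*$, so overfitting becomes benign as the noise spreads over many labels. **(4) Explicit Constants:** Under symmetric noise of rate $\eta$ on $C$ classes, the smallest interpolator misses the clean label with probability $\eta$. The fastest does so with probability $\Lambda\eta/(C(1-\eta))$, for an explicit $\Lambda\in(1,1.89)$.

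## I. Introduction

An early-exit network stops computing once an intermediate classifier is confident [1]. Guo, Wu and Yiu [2] proposed that this also acts as an implicit regularizer, so that networks of small expected depth can generalize strictly better than fixed-depth networks. Experiments support a related picture, in which early layers generalize and late layers memorize [3].

**The Theoretical Gap.** The advantage stated in [2] compares two upper bounds on the generalization gap, and so does not order the risks. Moreover, a network that interpolates noisy labels has a gap of at least the Bayes risk, so no vanishing bound applies to it. In this regime the shortest program [4] and the smallest binary network [5] overfit in a *tempered* way: they reproduce independent label noise at its full rate on fresh inputs. We ask what changes when expected computation replaces size as the quantity being minimized.

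**Key Insight.** To release inputs with label $c$, a network must hold back every remaining training point with another label. This is cheapest for the most frequent label. Memorizing the other labels is expensive, and is best postponed until few fresh inputs are still running. The fastest network therefore stores the noise where fresh inputs seldom go.

**Contributions.**

*(1) An exact reduction.* Matching lower and upper bounds reduce the search over networks to a variational problem (§III-B).

*(2) The structure of the optimum.* Labels are released by water-filling, and fresh inputs exit earlier than training inputs (§III-C).

*(3) A provable advantage.* We separate the actual risks and locate the non-Bayes predictions in depth (§III-D, §III-E).

*(4) A solved noise model.* We compute the limiting risk under symmetric noise (§III-G).

## II. Preliminaries

### A. Notation and Setup

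Let $\mathcal X=[0,1]^d$ and $\mathcal Y=\{1,\dots,C\}$, with $d$ and $C\ge2$ fixed. The training set consists of the first $n$ terms of an i.i.d. sequence $(X_i,Y_i)\sim\mathcal P$.

**Assumption 1.** The marginal $\mathcal P_{\mathcal X}$ has a bounded density.

Write $p_c(x)=\mathbb P(Y=c\mid X=x)$, and let $p_{(1)}\ge p_{(2)}$ be the two largest entries of $p$. A *Bayes label* attains $p_{(1)}$. The risk is $L_{\mathcal P}(f)=\mathbb P(f(X)\ne Y)$. Put
$$L^*=\mathbb E[1-p_{(1)}],\qquad L_{\rm NN}=\mathbb E\Big[1-\sum_cp_c^2\Big],\qquad \mathsf H=H(Y\mid X),$$
with entropy in nats. The number $L_{\rm NN}$ is the limiting nearest-neighbor risk of Cover and Hart [6]. It equals $L^*$ exactly when $p(X)$ is almost surely uniform on its support.

**Definition 1 (Early-Exit Network).** Fix a finite set of real weights containing $\pm1$, and a threshold $\tau\in(0,\ln C)$. A network is a finite sequence of units and heads, ending with a head.

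- A *connection* multiplies an input coordinate, the constant 1, or an earlier unit by a weight.
- A *unit* applies ReLU to a sum of one or more connections. Sources may repeat.
- A *head* consists of $C$ connections, read as logits.

Evaluation proceeds in order. It stops at the first head whose softmax entropy is below $\tau$, or else at the last head. The output $f(x)$ is the first label with the largest logit. The cost $D(x)$ is the number of connections evaluated. A network with one head is *fixed-depth*.

Thus $D$ is exit depth measured in multiply-accumulate operations. We normalize it as $T=D\ln n/n$.

**Definition 2 (Fastest Interpolator).** A sequence $f_n$ of networks with zero training error is *fastest* if $\mathbb E_X[T(X)]$ is within $o(1)$ of its infimum over all such networks.

### B. The Information Curve: The Key Complexity Measure

We record when training and test points exit on a clock $[0,1]$, or equivalently $[0,\infty]$. The right endpoint stands for exits beyond the scale considered.

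**Definition 3 (Profile).** A *local profile* for $p$ is a pair $(r,b)$ of probability measures on $\mathcal Y\times[0,1]$ with $r_c([0,1])=p_c$. Here $r$ describes the label and exit time of a training point, and $b$ describes the output and exit time of a test point. Write
$$R=\sum_cr_c,\quad \sigma=\sum_cb_c,\quad a_c(u)=r_c((u,1]),\quad a=\sum_ca_c,\quad s(u)=\sigma((u,1]).$$
A *profile* measurably assigns to each $x$ a local profile for $p(x)$. For $u<1$ put
$$I_x(u)=H(p)+\sum_c\int_{[0,u]}\ln\frac{dr_c}{db_c}\,dr_c+\sum_ca_c(u)\ln\frac{a_c(u)}{s(u)}.\tag{1}$$
The profile's *information curve*, test exit law and *value* are
$$I(u)=\mathbb E\,I_X(u),\qquad \nu=\mathbb E\,\sigma_X,\qquad J=\int I\,d\nu .$$
We set $J=\infty$ if $\nu$ charges the right endpoint. Let $J^*=\inf J$.

To interpret (1), observe the true label, and also observe the output and exit time if the exit occurs by time $u$. We call this *censoring at $u$*. Then $I_x(u)$ is the KL divergence of the training observation from the test observation. In training the output equals the label. In testing the label is independent of the output and exit time, given $x$. Hence $I_x(u)$ lies in $[0,\infty]$, is nondecreasing in $u$, and is convex in $(r,b)$.

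A profile is *standard* if $\nu$ is uniform on $[0,1]$. On standard profiles, $J=\int_0^1I(u)\,du$ is convex. A standard profile with $J=J^*$ is *optimal*. The *output law* of a profile is $q_c(x)=b_c([0,1])$, and its *risk* is $1-\mathbb E\sum_cp_cq_c$.

Two examples give
$$J^*\le\min\{\mathsf H/2,\ L^*\}.\tag{2}$$
First, $r=b=p\otimes\mathrm{Unif}$ has $I(u)=u\mathsf H$. Second, fix a Bayes label for each $x$. Let all test points, and the training points with that label, exit with that label at a uniform time. Put the other training points at time 1. Then $I(u)=L^*\ln\frac1{1-u}$.

### C. Classical Rules and Their Limitations

**Proposition 1 (Baselines).** *Almost surely, the following hold for all sequences of interpolating networks.*

*(a) If $f_n$ minimizes $T$ among fixed-depth interpolators, up to $o(1)$, then $T\to\mathsf H$ and $L_{\mathcal P}(f_n)\to L_{\rm NN}$.*

*(b) If $f_n$ minimizes the training average $\frac1n\sum_iT(X_i)$ among all interpolators, up to $o(1)$, then $L_{\mathcal P}(f_n)\to L_{\rm NN}$.*

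Part (a) is the counterpart in our model of the tempered overfitting in [4], [5]. Part (b) shows that allowing exits is not enough: the cost must be measured on fresh inputs. Both parts are proved in §III-B.

## III. Main Theoretical Results

### A. The Risk of the Fastest Interpolator

Define the *noise concentration*
$$\kappa(x)=\frac{p_{(2)}}{p_{(1)}\,(1-p_{(1)}+p_{(2)})},\qquad \kappa=\operatorname{ess\,sup}\kappa(X),$$
with $\kappa(x)=0$ if $p_{(1)}=1$. Since $p_{(2)}\le p_{(1)}$, we always have $\kappa\le1$.

**Theorem 2 (Main Theorem).** *Under Assumption 1, optimal profiles exist and all have the same risk $L_{\rm fast}$. Almost surely, every fastest sequence $f_n$ satisfies the following.*

*(i) Exact limits:*
$$L_{\mathcal P}(f_n)\to L_{\rm fast},\qquad \mathbb E_X[D(X)]=(J^*+o(1))\,\frac n{\ln n}.$$

*(ii) Strict advantage: $L_{\rm fast}\le L_{\rm NN}$, and the inequality is strict whenever $L_{\rm NN}>L^*$.*

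*(iii) Bayes-optimal early exits: let $\operatorname{rank}_n(x)=\mathbb P_{X'}(D(X')<D(x))$. For every $u<1-5\kappa L^*$,*
$$\mathbb P_X\big(f_n(X)\text{ is not a Bayes label},\ \operatorname{rank}_n(X)\le u\big)\to0 .$$

*(iv) Near-benign overfitting: for every $k\ge0$,*
$$L_{\rm fast}\le(1+5k)L^*+\mathbb E\big[(1-p_{(1)})\mathbf 1\{\kappa(X)>k\}\big].$$
*In particular, $L_{\rm fast}\le(1+5\kappa)L^*$.*

The learning rule trades nothing against training error and uses no held-out labels. The proof occupies §III-B to §III-E.

### B. From Networks to Profiles

**Lemma 3 (Standard Form).** *A profile with $J<\infty$ can be made standard without increasing $J$ or changing $q$. The property $b=r$ is preserved.*

*Proof.* Let $F$ be the distribution function of $\nu$. In both $r$ and $b$, replace the exit time $T$ by
$$U=F(T-)+\xi\,\nu(\{T\}),\tag{3}$$
where $\xi$ is independent and uniform on $[0,1]$. Under the test law, $U$ is uniform. Put $t(u)=\inf\{t:F(t)>u\}$. Since $U\le u$ implies $T\le t(u)$, data processing bounds the new information curve by $I(t(u))$. Finally, $\int_0^1I(t(u))\,du=J$. ∎

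Given interpolators $f_n$, consider the empirical law of $(X_i,Y_i,T(X_i))$ and the population law of $(X,f_n(X),T(X))$. Both live on the compact space $\mathcal X\times\mathcal Y\times[0,\infty]$. Almost surely the empirical law of $(X_i,Y_i)$ tends to $\mathcal P$. So every subsequence has a further subsequence along which both laws converge weakly, and disintegrating the limits gives a *limit profile*.

The population laws all have marginal $\mathcal P_{\mathcal X}$. By $L^1$ approximation, their convergence extends to test functions $\phi(x,c)\psi(t)$ with $\phi$ bounded and measurable and $\psi$ continuous. Hence the law of $(X,Y,f_n(X),T(X))$ converges too, and so does the risk.

**Lemma 4 (Depth Bounds Information).** *Almost surely, every limit profile of every sequence of interpolators satisfies $I(t)\le t$ for all finite $t$.*

*Proof.* *Step 1 (Counting).* Fix a rational $t>0$. Let $\mathcal Z$ be the compact space obtained from $\mathcal Y\times[0,\infty]$ by collapsing $\mathcal Y\times[t,\infty]$ to a point. Let $Z(x)\in\mathcal Z$ be the image of $(f(x),T(x))$.

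The map $Z$ is determined by the first $w=\lfloor tn/\ln n\rfloor$ connections. Each is specified by one of at most $w+d+1$ sources, a weight, and $O(1)$ flags marking units, heads and the end of the network. So there are at most $e^{(t+o(1))n}$ such maps.

*Step 2 (Union Bound).* For a fixed map $Z$ and a continuous $g$ on $\mathcal X\times\mathcal Y\times\mathcal Z$, Markov's inequality gives
$$\mathbb P\Big(\frac1n\sum_ig(X_i,Y_i,Z(X_i))-\ln\mathbb E\,e^{g(X,Y,Z(X))}>t+\epsilon\Big)\le e^{-n(t+\epsilon)}.$$
Take a union over $Z$. Apply Borel–Cantelli for all rational $t,\epsilon>0$ and all $g$ in a countable dense set.

*Step 3 (Limit).* The Donsker–Varadhan formula [7, Lemma 1.4.3] states that
$$\mathrm{KL}(\alpha\|\beta)=\sup_g\Big\{\int g\,d\alpha-\ln\int e^g\,d\beta\Big\}$$
over bounded continuous $g$. So the limiting training and test laws of $(X,Y,Z)$ have divergence at most $t$. By data processing, $I(t')\le t$ for all $t'<t$. Let $t\downarrow t'$. ∎

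**Lemma 5 (Construction).** *Almost surely, the following holds for every profile with $J<\infty$, every $\epsilon>0$, and all large $n$. Some interpolator has $\mathbb E_XT\le J+\epsilon$, with $\max_xT(x)$ and the number of heads bounded independently of $n$. If $b=r$, its training average of $T$ is also at most $J+\epsilon$. In addition, some fixed-depth interpolator has $T\le\mathsf H+\epsilon$.*

*Proof.* *Step 1 (Finitely Many Stages).* Make the profile standard. Round exit times in $[0,1-1/K]$ up to $1/K,\dots,(K-1)/K$. Put all remaining mass at a $K$-th stage before time 1. At that stage use uniform test labels, or keep $b=r$ if this held originally.

Let $I_k$ be the information after stage $k$, with $I_0=0$. Then $I_k\le I(k/K)$ for $k<K$, and $I_K\le I(1-1/K)+\ln C$. By monotonicity of $I$, the new value is at most
$$J+\int_{1-1/K}^1I(u)\,du+\frac{\ln C}K,$$
which tends to $J$. For the fixed-depth claim, use instead a single stage with $b=r$, for which $I_1=\mathsf H$.

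*Step 2 (Finitely Many Cells).* Average $p,r,b$ over the dyadic cubes of a fixed fine level, called *cells*. The quantity $I_x-H(p)$ is convex in $(r,b)$, and the mean entropy of the averaged $p$ tends to $\mathsf H$ as the cells shrink. So each $I_k$ rises by arbitrarily little.

Next, mix $b$ with a small multiple of the uniform law on labels and stages, and perturb it slightly. This again costs arbitrarily little. We may then assume the following in each cell.

- A test point reaching stage $k$ exits with label $c$ with probability $\theta_k(c)$, and continues with probability $\theta_k(*)$. These numbers are positive dyadic rationals, except that $\theta_K(*)=0$.
- A training point of class $c$ reaching stage $k$ exits with probability $\mu_k(c)$, where $\mu_K(c)=1$.

Let $a_{c,k}$ be the training mass of class $c$ that reaches stage $k$. The chain rule gives
$$I_k-I_{k-1}=\mathbb E\sum_ca_{c,k}\delta_k(c),\qquad \delta_k(c)=\mu_k(c)\ln\frac{\mu_k(c)}{\theta_k(c)}+(1-\mu_k(c))\ln\frac{1-\mu_k(c)}{\theta_k(*)}.\tag{4}$$

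*Step 3 (Keys and Buckets).* The *key* of $x$ consists of the first $\lceil4\log_2n\rceil$ binary digits of each coordinate. Put $\beta=\lceil\ln^4n\rceil$. The function $\mathrm{ReLU}(2^\beta z+1)-\mathrm{ReLU}(2^\beta z)$ equals $\mathbf 1\{z\ge0\}$ outside $(-2^{-\beta},0)$. Multiplication by $2^\beta$ is repeated doubling. So $\operatorname{polylog}n$ connections compute the key outside a set of probability $O(n^{-3})$.

Partition $\mathcal X$ into dyadic cubes of equal volume $\Theta(\ln^3n/n)$, called *buckets*. By Assumption 1, the Chernoff bound and Borel–Cantelli, almost surely for large $n$:

- all training keys are distinct and are computed correctly;
- each bucket contains at most $m=O(\ln^3n)$ training points.

Almost surely, the empirical class frequencies in every fixed dyadic cube also converge. None of these events depends on the profile.

*Step 4 (Random Coding).* Regard keys and integers below $2^\beta$ as elements of $\mathbb F_{2^\beta}$. For each stage $k$, draw independent uniform polynomials $P_k,Q_k$ of degree at most $m$ over this field. An index $i$ assigns an *action* in $\mathcal Y\cup\{*\}$ to each $x$: a fixed number of bits of
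$$P_k(\mathrm{key}(x))+i\,Q_k(\mathrm{key}(x))$$
is converted into a sample from the law $\theta_k$ of the cell of $x$.

Suppose $N_c$ training points of class $c$ in a given bucket reach stage $k$. Call $i$ *good* if, for every $c$, exactly $\lfloor\mu_k(c)N_c\rfloor$ of them receive action $c$ and the others receive $*$. For a fixed index these actions are independent. By Stirling's formula, the probability $\pi$ of being good satisfies
$$\ln(1/\pi)=\sum_cN_c\delta_k(c)+O(\ln m).$$
Distinct indices give pairwise independent polynomials. By Chebyshev's inequality, one of the first $\lceil n^2/\pi\rceil<2^\beta$ indices is good with probability at least $1-n^{-2}$.

Store the first good index. If there is none, store 0 for this bucket from this stage on. All buckets and stages succeed with probability $1-o(1)$.

On success, the counts $N_c$ follow the rates $\mu_k$ up to $O(K)$ per bucket. There are $O(n/\ln^3n)$ buckets, so (4) gives
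$$\sum_{\rm buckets}\ln(n^2/\pi)=n(I_k-I_{k-1})+o(n).\tag{5}$$

*Step 5 (Implementation).* Let $M=\lfloor n/\ln^5n\rfloor$. Every stored index has $O(\ln^2n)$ digits in base $M$. By successive additions, build a unit for each constant $jM^l$ with $1\le j<M$ and $l=O(\ln^2n)$. This takes $O(n/\ln^3n)$ connections. Also build $2^\beta$ times each key bit and each complemented key bit.

For each bucket, with stored index $i$, one unit computes
$$\mathrm{ReLU}\big(i-2^\beta\cdot\#\{\text{address bits at which }x\text{ differs from the bucket}\}\big).$$
It uses at most one connection per base-$M$ digit of $i$, and $O(\ln n)$ further connections. The sum of these units is the index stored for the bucket of $x$.

Extracting the bits of this index and computing the action takes $\operatorname{polylog}n$ connections, since a Boolean gate takes $O(1)$. For action $*$ the head receives zero logits. For action $c$ it receives a large constant in coordinate $c$ and zero elsewhere.

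Since $\ln M\sim\ln n$, (5) shows that the normalized cost through head $k$ is at most $I_k+o(1)$. On success the network interpolates, and its training exit frequencies converge to those of $r$.

*Step 6 (Fresh Inputs).* Outside a set of probability $o(1)$, the key of $x$ is computed correctly and is not a training key. The indices in its bucket depend only on the polynomials' values at no more than $m$ other keys. So the actions at $x$ are independent, with laws $\theta_1,\dots,\theta_K$.

Let $\nu_k$ be the test mass of stage $k$. Averaging over the polynomials, and conditioning on success, the mean of $\mathbb E_XT$ is at most $\sum_k\nu_kI_k+o(1)$. Some successful choice attains this bound. ∎

**Consequence for fastest sequences.** For any limit profile of a fastest sequence, Lemmas 4 and 5 give, along the subsequence,
$$J^*\le\int I\,d\nu\le\int t\,d\nu(t)\le\liminf\mathbb E_XT\le\limsup\mathbb E_XT\le J^*.\tag{6}$$
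Thus $\mathbb E_XT\to J^*$, and the standard form of every limit profile is optimal. In particular, optimal profiles exist.

**Proof of Proposition 1.** (a) Suppose $T\to t$ along a subsequence with a limit profile. Lemma 5 gives $t\le\mathsf H$. Lemma 4 gives
$$t\ge I(t)=\mathsf H+\mathbb E\,\mathrm{KL}(r\|b).$$
Hence $t=\mathsf H$ and $b=r$. So $q=p$, and the risk is $L_{\rm NN}$.

(b) Take a limit profile $(r,b)$ and put $\tilde\nu=\mathbb ER_X$. By Lemma 5, $\tilde\nu$ has mean at most $\mathsf H$. Let $\tilde I$ be the information curve of $(r,r)$. By (1), $I(t)-\tilde I(t)$ is the mean divergence of $r$ from $b$ after all outcomes later than $t$ are merged. It is therefore nonnegative.

Lemma 5 applied to $(r,r)$, together with Lemma 4, gives
$$\int t\,d\tilde\nu\le\int\tilde I\,d\tilde\nu\le\int I\,d\tilde\nu\le\int t\,d\tilde\nu .$$
So $r=b$ on $\mathcal Y\times[0,t]$ for $\tilde\nu$-almost every $t$. These sets exhaust the mass of $r$. Hence $b=r$ and $q=p$. ∎

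### C. Structure of Optimal Profiles

When working at a fixed $x$, order the labels so that $p_1\ge p_2\ge\cdots$. For $a\in[0,1]$, define the *water level* $\ell(a)\in[0,p_1]$ by
$$\sum_c\min\{p_c,\ell(a)\}=a.$$
The function $\ell$ is increasing and 1-Lipschitz. The ratio $\ell(a)/a$ is nondecreasing and lies in $[1/C,1]$.

Among vectors with $0\le a_c\le p_c$ and sum $a$, the unique minimizer of $\sum_ca_c\ln(a_c/a)$ is $a_c=\min\{p_c,\ell(a)\}$. Differentiating in $a$ shows that the minimum is the convex function
$$\Psi(a)=\int_0^a\ln\frac{\ell(y)}y\,dy .$$

For exit laws $R,\sigma$, write $\rho=dR/d\sigma$ on $[0,1)$. Their censored divergence is
$$\Delta_u=\int_{[0,u]}\ln\rho\,dR+a(u)\ln\frac{a(u)}{s(u)} .$$

**Lemma 6 (Water-Filling).** *Fix an optimal profile with information curve $I$. For almost every $x$:*

*(a) The pair $(R,\sigma)$ minimizes*
$$G(R,\sigma)=\int_0^1\big[\Delta_u+\Psi(a(u))\big]\,du+\int I\,d\sigma$$
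*over all laws $R$ on $[0,1]$ and $\sigma$ on $[0,1)$, with $I$ held fixed.*

*(b) For all $u<1$ we have $a_c(u)=\min\{p_c,\ell(a(u))\}$. Also $dr_c=\rho\,db_c$ on $[0,1)$.*

*Proof.* *Step 1 (Localization).* We first show that, for almost every $x$, the local profile minimizes
$$G_x=\int_0^1I_x(u)\,du+\int I\,d\sigma$$
among local profiles with $\sigma(\{1\})=0$. Note that $\mathbb E\,G_X=2J^*<\infty$.

Suppose this fails on a set of positive measure. In a better local profile, move all mass later than $v$ to time $v$, giving the moved test mass uniform labels. This makes its information curve bounded, and raises $G_x$ by at most $(1-v)\ln C$. So for some constant $B$, a set of $x$ of positive measure admits better local profiles with information at most $B$.

These can be chosen measurably. Indeed, a Borel subset of a product of Polish spaces has a universally measurable projection and a universally measurable selection over it [8, Theorems 18.1 and 21.10].

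Keep the old profile at all other $x$. The result has curve $I'\le I+B$ and test exit law $\nu'$, and
$$S:=\int_0^1I'\,du+\int I\,d\nu'<2J^*,\qquad \int I'\,d\nu'<\infty .$$
By convexity, mixing it with weight $\epsilon$ into the old profile gives value at most $J^*+\epsilon(S-2J^*)+O(\epsilon^2)$. This contradicts optimality.

*Step 2 (Labels).* The log-sum inequality and the definition of $\Psi$ give
$$I_x(u)\ge H(p)+\Delta_u+\Psi(a(u)).\tag{7}$$
For any $(R,\sigma)$, equality holds for all $u$ if we set $a_c(u)=\min\{p_c,\ell(a(u))\}$ and $db_c=(dr_c/dR)\,d\sigma$, choosing densities that sum to 1 everywhere. This proves (a).

A minimizer of $G_x$ must therefore have equality in (7) for almost every $u$. The equality conditions and right-continuity give (b). ∎

We now express training survival as a function of test survival. Let $\upsilon(z)=\min\{u:s(u)\le z\}$, which maps Lebesgue measure on $(0,1)$ to $\sigma$. Define
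$$A(z)=1-\int_z^1\rho(\upsilon(y))\,dy,\qquad\text{so that}\quad A(s(u))=a(u).$$

**Lemma 7 (Fresh Inputs Exit First).** *For an optimal profile and almost every $x$, the function $A$ is concave, and $\rho\ge p_1$ holds $\sigma$-almost everywhere.*

*Proof.* *Step 1 (Fixing the Test Law).* Let $\omega$ be the law of $s(U)$ for uniform $U$, and put $W(z)=\omega([0,z))$. Since $s(u)\to0$ as $u\to1$, we have $W(z)>0$ for $z>0$. By Fubini's theorem, the first integral in $G$ equals
$$\mathcal E(A)=\int_0^1WA'\ln A'\,dz+\int\Big[A(z)\ln\frac{A(z)}z+\Psi(A(z))\Big]\omega(dz).$$
Both integrands are bounded below, so both integrals converge absolutely. In particular, $A(0)>0$ forces $\omega(\{0\})=0$.

Let $\tilde A:[0,1]\to[0,1]$ be any absolutely continuous nondecreasing function with $\tilde A(1)=1$. It defines a training law: the image of $\tilde A'\,dz$ under $\upsilon$, plus mass $\tilde A(0)$ at time 1. By Jensen's inequality, the first integral in $G$ for that law is at most $\mathcal E(\tilde A)$. So $A$ minimizes $\mathcal E$ over such functions.

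It follows that $A'>0$ almost everywhere. Otherwise, mixing in $\tilde A(z)=z$ with weight $\epsilon$ would change $\mathcal E$ by at most $c\,\epsilon\ln\epsilon+O(\epsilon)$ with $c>0$, which is negative for small $\epsilon$.

*Step 2 (First Variation).* Put $\zeta(z)=\ln(\ell(A(z))/z)$, which is continuous on $(0,1]$. The derivative of the second integrand with respect to $A(z)$ is $1+\zeta(z)$.

Multiply the probability measure $A(0)\delta_0+A'\,dz$ by $1+\epsilon h$, where $h$ is bounded and has mean zero. This changes $A$ and $A'$ by bounded factors, so we may differentiate under the integrals. Using Fubini's theorem and $W(z)+\omega([z,1])=1$, we obtain a constant $c_0$ with
$$W(z)\lambda(z)+\int_{[z,1]}\zeta\,d\omega=c_0,\qquad \lambda=\ln A'\ \text{ a.e.}\tag{8}$$
If $A(0)>0$, the atom at 0 gives in addition
$$\int_{(0,1]}\zeta\,d\omega=c_0.\tag{9}$$
Use (8) to define $\lambda$ on all of $(0,1]$. Then for $0<z<z_0$,
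$$W(z_0)\lambda(z_0)=W(z)\lambda(z)+\int_{[z,z_0)}\zeta\,d\omega.\tag{10}$$

*Step 3 (Comparison).* We claim that $\lambda\ge\zeta$. Suppose instead that $\lambda(z_0)=\ln\vartheta<\zeta(z_0)$. Let $(z_1,z_0]$ be the maximal interval ending at $z_0$ on which $\zeta>\ln\vartheta$.

By (10), $A'\le\vartheta$ almost everywhere on this interval. Since $\ell$ is 1-Lipschitz,
$$\ell(A(z_1))-\vartheta z_1\ge\ell(A(z_0))-\vartheta z_0>0 .$$
If $z_1>0$, this contradicts maximality. So $z_1=0$ and $A(0)>0$. Then (8) and (9) give
$$W(z_0)\lambda(z_0)=\int_{(0,z_0)}\zeta\,d\omega>W(z_0)\ln\vartheta,$$
which is also a contradiction.

*Step 4 (Monotonicity).* The function $\lambda$ is left-continuous and locally of bounded variation. By (10) and the product rule,
$$W(z+)\,d\lambda=(\zeta-\lambda)\,dW\le0.$$
So $\lambda$ is nonincreasing, $A$ is concave, and $A'\ge e^{\lambda(1)}\ge e^{\zeta(1)}=p_1$. ∎

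For $a<1$, let $\chi(a)$ be the uniform distribution on $\{c:p_c>\ell(a)\}$. Then $\chi_c$ is almost everywhere the derivative of $\min\{p_c,\ell(\cdot)\}$. By Lemma 6(b), the restriction of $r_c$ to $[0,1)$ is the image of $\chi_c(A)A'\,dz$ under $\upsilon$. Dividing by $\rho>0$ gives the first of the identities
$$q_c=\int_0^1\chi_c(A(z))\,dz,\qquad p_c=\int_0^1\chi_c(z)\,dz.\tag{11}$$

**Lemma 8 (Uniqueness).** *All optimal profiles have the same output law, for almost every $x$.*

*Proof.* The average of two optimal profiles is optimal, so it also satisfies Lemma 6(b). Convexity of $I_x(u)$ must hold with equality for almost every $(x,u)$. Hence the two censored likelihood ratios agree on their common atoms.

If $p$ is uniform on its support, (11) gives $q=p$. Otherwise let $c$ be a label of least positive probability. Call $u$ *early* for a profile if $\ell(a(u))>p_c$.

Suppose $u$ is early for one of the two profiles. Then the average has $a_1(u)>a_c(u)$. Water-filling forces $a_c(u)=p_c$ in the average, and hence in both profiles. For almost every such $u$, equality of likelihood ratios now shows that the profiles have the same $s(u)$, and then the same $a(u)$.

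By right-continuity, they have the same early interval $[0,u_0)$ and the same $(R,\sigma)$ on it. If $u_0<1$ and the water level just before $u_0$ exceeds $p_c$, both profiles have an atom with label 1 at $u_0$. So they have the same $\rho(u_0)$.

The two curves $A$ therefore agree wherever $\ell(A)>p_c$. Almost everywhere else, $\chi(A)$ is uniform on the support of $p$. Now apply (11). ∎

Lemma 8 and (6) prove Theorem 2(i).

### D. Provable Advantage of Early Exit

**Proof of Theorem 2(ii).** *Step 1 (Weak Inequality).* Let $g(a)=\sum_cp_c\chi_c(a)$, the mean of the probabilities above the water level. This is a nondecreasing step function. Since $A$ is concave with $A(0)\ge0$ and $A(1)=1$, we have $A(z)\ge z$. By (11),
$$\sum_cp_cq_c=\int_0^1g(A(z))\,dz\ \ge\ \int_0^1g(z)\,dz=\sum_cp_c^2.\tag{12}$$

By concavity, either $A(z)\equiv z$ or $A(z)>z$ throughout $(0,1)$. If $p$ is not uniform on its support, then $g$ has a jump inside $(0,1)$, and the second alternative makes (12) strict.

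Let $E$ be the set of $x$ at which $p$ is not uniform on its support and $A(z)\equiv z$. It remains to show that $E$ is null. On $E$ we have $R=\sigma$.

*Step 2 (A Single Exit Time).* Fix a typical $x\in E$. Keep $R$, and replace $\sigma$ by $(1+\epsilon h)\sigma$, where $h$ is bounded and has mean zero. Then $\Delta_u=O(\epsilon^2)$ uniformly in $u$. Lemma 6(a) gives $\int Ih\,d\sigma=0$, so $I$ is $\sigma$-almost everywhere constant.

The monotone function $I$ has at most countably many level sets with more than one point. On each of them, $I_x$ is constant for almost every $x$, because $I$ is an average of the nondecreasing functions $I_x$. So $I_x(u)=H(p)+\Psi(s(u))$ is $\sigma$-almost everywhere constant.

Since $p_1<1$, the function $\Psi$ is strictly decreasing. Hence $s$ is $\sigma$-almost everywhere constant, which forces $\sigma$ to be a point mass $\delta_{u(x)}$.

*Step 3 (Splitting the Exit).* The image of $\mathcal P_{\mathcal X}|_E$ under $x\mapsto u(x)$ is dominated by $\nu$, which is Lebesgue measure. So for almost every $x\in E$, the point $u(x)$ lies in $(0,1)$ and $I$ is differentiable there.

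Replace both $R$ and $\sigma$ by $\frac12(\delta_{u(x)-\epsilon}+\delta_{u(x)+\epsilon})$. This changes $G$ by
$$\epsilon\,\big[2\Psi(\tfrac12)-\Psi(0)-\Psi(1)\big]+o(\epsilon).$$
The derivative of the convex function $\Psi$ runs from $-\ln|\operatorname{supp}p|$ to the strictly larger value $\ln p_1$. So the bracket is negative, contradicting Lemma 6(a). Hence $E$ is null. ∎

### E. Early Exits Are Bayes-Optimal

**Lemma 9 (Non-Bayes Outputs Come Last).** *For an optimal profile and almost every $x$, the test law $b$ gives no mass to non-Bayes labels at times $v<1-5\kappa(x)L^*$.*

*Proof.* Put $w_v(u)=(1-u)/(1-v)$ for $u\ge v$.

*Step 1 (Waiting Is Cheap).* Fix $v<1$, and modify the profile after time $v$ at every $x$. Let the remaining test points, and the remaining training points of class 1, exit with label 1 at a uniform time in $(v,1)$. Put the other remaining training points at time 1.

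The new profile is standard. By (1), its information at $u\ge v$ is
$$I_x(v)+(a(v)-a_1(v))\ln(1/w_v(u)).$$
Since $a(v)-a_1(v)\le1-p_1$, optimality gives
$$\frac1{1-v}\int_v^1I(u)\,du-I(v)\le L^*.\tag{13}$$

*Step 2 (Parameters).* Now fix $x$. If $p_2=0$, (11) shows that only label 1 is output. Otherwise put
$$a^*=1-p_1+p_2,\qquad j=p_2/a^*=p_1\kappa(x)\le\tfrac12 .$$
Then $\ell(a^*)=p_2$, so $\Psi'\le\ln j$ on $(0,a^*]$. By Lemma 6(b) and $\rho>0$, non-Bayes labels are output only at times $v$ with $a(v)<a^*$.

It therefore suffices to show, for each $\delta>0$, that
$$E=\{v<1:\ a(v)\le a^*-\delta,\ \ 1-v>5\kappa(x)L^*\}$$
is $\sigma$-null.

Choose $\gamma\in(0,1)$ with $\gamma e^{\gamma-1}=j$. Since $0.7e^{-0.3}>\frac12$, we have $\gamma<0.7$. Hence
$$\frac{1-\gamma}\gamma=\frac{(1-\gamma)e^{-(1-\gamma)}}j>\frac{0.3e^{-0.3}}j>\frac1{5j}.\tag{14}$$

*Step 3 (Postponing Exits).* At every $v\in E$, remove a fraction $\epsilon$ of the test mass and a fraction $\epsilon/\gamma\le\delta$ of the training mass. Let the removed mass exit later, with survival function $w_v$ for test points and $w_v^\gamma$ for training points.

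Write $w=w_v(u)$. On the clock $\ln(1/w)$, these two laws are exponential with rates 1 and $\gamma$. Censored at $u$, the training law has divergence
$$k(w)=(1-w^\gamma)(\ln\gamma-1+1/\gamma)$$
from the test law.

We bound the change in $\Delta_u+\Psi(a(u))$. Only $v\in E\cap[0,u]$ matters. The functional $\int\ln(d\alpha/d\beta)\,d\alpha$ is subadditive in pairs of finite measures, so we may treat the moved mass separately. Per unit of moved training mass $(\epsilon/\gamma)R(dv)$, the contributions are:

- $-\ln\rho(v)-(1-\gamma)+O(\epsilon)$ for removing the mass at $v$;
- at most $\ln(\rho(v)/\gamma)+k(w)$ for inserting it later;
- at most $w^\gamma\ln j$ for the change in $\Psi$, since the training survival stays at most $a^*$.

As $u$ ranges uniformly over $(v,1)$, the mean of $w^\gamma$ is $1/(1+\gamma)$. Since $\ln j=\ln\gamma+\gamma-1$, the mean of $k(w)+w^\gamma\ln j$ is exactly $\ln\gamma$. So the three contributions have total mean at most $-(1-\gamma)+O(\epsilon)$.

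*Step 4 (Contradiction).* By (13), $\int I\,d\sigma$ rises by at most $\epsilon L^*\sigma(E)$. The total change in $G$ is therefore at most
$$\epsilon\int_E\Big[L^*-\frac{1-\gamma}\gamma(1-v)\rho(v)\Big]\sigma(dv)+O(\epsilon^2).$$
By Lemma 7 and (14), the bracket is less than $L^*-(1-v)/(5\kappa(x))$, which is negative on $E$. Lemma 6(a) forces $\sigma(E)=0$. ∎

**Proof of Theorem 2(iii) and (iv).** Since $\nu$ is uniform, Lemma 9 shows that the event $\{\kappa(X)\le k,\text{ output not Bayes}\}$ has probability at most $5kL^*$. At every other typical $x$, (12) bounds the conditional excess risk by $p_1-p_1^2\le1-p_1$. This proves (iv).

For (iii), take a limit profile and use the notation of Lemma 3. By Lemma 9, a non-Bayes output has $U\ge1-5\kappa L^*$ almost surely. Since $\xi$ in (3) is independent, it also has $F(T-)\ge1-5\kappa L^*$.

Fix $0\le u<1-5\kappa L^*$. If $T\le t(u)$, then $F(T-)\le u$. So the limit gives no mass to non-Bayes outputs with $T\le t(u)$.

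For $\delta>0$ we have $\nu([0,t(u)+\delta))>u$. Hence, for large $n$ in the subsequence, $\operatorname{rank}_n(x)\le u$ implies $T(x)<t(u)+\delta$. The upper limit of the probability in (iii) is therefore at most the limiting mass of non-Bayes outputs with $T\le t(u)+2\delta$. Let $\delta\downarrow0$. ∎

### F. Extension to Unknown Marginals and Few Exits

**Corollary 10.** *In Definition 2, replace $\mathbb E_XT$ by the average over $n'$ fresh unlabeled inputs, where $n'/n\to\infty$. Allow at most $K_n$ heads, where $K_n\to\infty$ arbitrarily slowly. Then Theorem 2 still holds, with this average as the cost in part (i).*

*Proof.* For fixed $t$ there are $e^{O(n)}$ functions $\min\{T,t\}$, by the count in Lemma 4. By Hoeffding's inequality and Borel–Cantelli, their sample averages converge uniformly to their means, almost surely.

The networks of Lemma 5 have bounded $T$ and boundedly many heads. So the minimal sample average has upper limit at most $J^*$. Every limit profile therefore satisfies $\int\min\{t',t\}\,d\nu(t')\le J^*$ for every integer $t$. Letting $t\to\infty$ recovers (6) for the sample average. The rest of the proof is unchanged. ∎

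### G. Explicit Constants

In the symmetric noise model, $Y$ equals a measurable clean label $f^*(X)$ with probability $1-\eta$. Otherwise it is uniform on the other labels. Assume $0<\eta<1-1/C$. Then $L^*=\eta$ and $\kappa=1/(C(1-\eta))$.

A classifier that differs from $f^*$ with probability $\varphi$ has risk $\eta+\big(1-\frac{C\eta}{C-1}\big)\varphi$. The rules of Proposition 1 have $\varphi\to\eta$.

**Proposition 11 (Exact Risk under Symmetric Noise).** *Define $0<V_0<V_C<1$ by*
$$e^{V_C}=C(1-V_C),\qquad \int_{V_0}^{V_C}\frac{e^v\,dv}{e^v+v-1}=\ln\frac{(C-1)(1-\eta)}\eta .$$
*Almost surely, every fastest sequence satisfies*
$$\mathbb P_X\big(f_n(X)\ne f^*(X)\big)\to\Lambda\,\frac\eta{C(1-\eta)},\qquad \Lambda=\exp\int_{V_0}^{V_C}\frac{e^v-1}{e^v+v-1}\,dv\in(1,1.89).$$

*Proof.* *Step 1 (Symmetry).* Relabel so that $f^*(x)=1$, and average an optimal profile over $x$. By convexity the result is optimal. It has $s(u)=1-u$, so $W(z)=z$. Equation (10) becomes $(z\lambda)'=\zeta$.

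*Step 2 (Differential Equation).* Put $V=\lambda-\zeta$. The proof of Lemma 7 gives $V\ge0$. Concavity gives $A'\le A/z\le C\ell(A)/z$, so $V\le\ln C$.

Let $k$ be the number of labels above the water level. Differentiating in $y=\ln(1/z)$ gives
$$\frac{d\lambda}{dy}=V,\qquad \frac{d\ln\ell(A)}{dy}=-\frac{e^V}k,\qquad \frac{dV}{dy}=V-1+\frac{e^V}k .$$
The level falls from $p_1$ to $p_2$ in a finite time $y^*$. We have $k=1$ before $y^*$ and $k=C$ afterwards.

*Step 3 (Final Phase).* For $k=C$, the right side of the equation for $V$ is strictly increasing and vanishes at $V_C$. Every other solution leaves $[0,\ln C]$. So $V(y^*)=V_C$.

*Step 4 (First Phase).* For $k=1$, zero is a fixed point, so $V$ is positive and increases to $V_C$. Separating variables gives $V(0)=V_0$ and
$$y^*=\int_{V_0}^{V_C}\frac{dv}{e^v+v-1}=\ln\frac{p_1}{p_2}-\ln\Lambda .$$

*Step 5 (Output Law).* By (11),
$$1-q_1=(1-1/C)\,e^{-y^*}=\frac{\Lambda\eta}{C(1-\eta)}.$$
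The integrand defining $\ln\Lambda$ lies in $(0,1-1/e]$ on $(0,1]$. Hence $1<\Lambda<e^{1-1/e}<1.89$. ∎

The limit equals $\Lambda\kappa L^*$, so the fraction $5\kappa L^*$ in Theorem 2(iii) is sharp up to a factor of 5. For $C=2$ and $\eta\to0$, the limit is about $0.59\,\eta$.

## IV. Numerical Illustration

Table I evaluates Propositions 1 and 11 and the bound $J^*\le L^*$. The entries are consequences of these results, not measurements.

**Table I.** Limits under symmetric noise, with Bayes risk $\eta=20\%$.

| Classes | Risk of smallest fixed-depth interpolator | Risk of fastest interpolator | Speedup $\mathsf H/J^*$ |
|---|---|---|---|
| 10 | 35.6% | ≤ 23.7% | ≥ 4.6× |
| 100 | 36.0% | ≤ 20.4% | ≥ 7.0× |
| 1000 | 36.0% | ≤ 20.04% | ≥ 9.4× |

As $C$ grows, the fixed-depth excess risk tends to $\eta(1-\eta)$. The early-exit excess risk tends to zero, and the speedup grows at least like $\ln C$.

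## V. Related Work

**Early-Exit Networks.** The entropy exit rule comes from BranchyNet [1]. The expected-depth objective and the question of a strict advantage are taken from Guo, Wu and Yiu [2]; none of their bounds is used here. Recent theory treats compute–accuracy tradeoffs for perceptrons and frozen backbones [9], and consistent surrogate losses for adaptive inference [10]. Baldock, Maennel and Neyshabur [3] observed that examples predicted at small depth are predicted more accurately. Theorem 2(iii) proves a statement of this kind for cost-optimal networks.

**Overfitting Theory.** The distinction between benign and tempered overfitting is due to Mallinar et al. [11]. The closest results are those of Manoj and Srebro [4] and Harel et al. [5]. They obtain limiting risk $2\eta(1-\eta)$ under independent binary noise, for shortest programs and smallest threshold networks respectively. Their method pairs an information bound with a pseudorandom memorizer. Lemmas 4 and 5 extend that method to all prefixes of a network at once, which produces the variational problem studied here. Specially designed interpolating rules were already known to be consistent [12]. In our setting the improvement comes from minimizing inference cost alone.

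**Average-Case Computation.** Chashkin [13], [14] studied the average running time of straight-line programs with conditional stops, including its order of growth for partial Boolean functions. Schmidhuber's speed prior [15] proposes fast computation as an inductive bias.

**Information-Theoretic Tools.** The construction draws on Lupanov's local coding [16] and on successive refinement [17]. The profile giving $J^*\le L^*$ is an idealized sequence of Bloom filters [18] for the noisy examples.

## VI. Discussion and Conclusion

**Theoretical Implications.** Size and expected computation are different inductive biases. The smallest interpolator reproduces the label distribution $p(x)$ on fresh inputs. The fastest shifts its outputs toward the more probable labels. Low exit entropy does not explain this gain, since the fixed-depth baseline already has zero exit entropy.

**Practical Implications.** Proposition 1(b) and Corollary 10 suggest evaluating a compute penalty on unlabeled inputs outside the training set. In our model, the same penalty evaluated on the training set leaves the limiting risk unchanged.

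**Limitations.** (1) The results are asymptotic in $n$, with $d$ and $C$ fixed, and give no convergence rate. (2) They concern near-global minimizers over all architectures and make no claim about gradient training. (3) Weights are quantized, but arithmetic on activations is exact. (4) Under symmetric noise with fixed $C$, the excess risk remains positive; it vanishes as $C\to\infty$.

**Conclusion.** Minimizing expected inference cost strictly improves on the smallest interpolating network whenever improvement is possible. The early exits of the resulting network are Bayes-optimal, and its overall risk approaches the Bayes risk when the noise is diffuse.

**Future Work.** Open problems include finite-sample rates, the exact risk with a fixed number of heads, and whether gradient training with an unlabeled compute penalty produces the same effect.
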